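# Capacity Results for Many-to-One Weyl and Bosonic Interference Channels using Self-Orthogonal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-user quantum interference channels in which only the first receiver suffers interference. The interferers have classical inputs, and the first transmitter may send arbitrary states. We show that self-orthogonal structure can make interference harmless without its being decoded, and we prove converses for two families of channels.

In the first, the interferers apply Weyl operators to an otherwise noiseless qudit of prime dimension, and their own links are classical-quantum channels for which the uniform input is optimal. We find the exact capacity region. A self-dual chain of nested codes achieves it, while uniform i.i.d. codebooks and cosets of a common random linear code in general do not.

In the second, the interferers displace a bosonic mode that suffers loss and thermal noise. For all energies, gains and noise levels, we find the capacity region to within $O(K\log K)$ bits for the first user and 20 bits for each other user. With larger constants, this extends to passive many-to-one networks with vacuum noise and arbitrary states at all transmitters, provided the crosstalk is at most a constant times the loss. For a family of such networks, the sum capacity is $2\log N+O(1)$. It falls to $\frac32\log N+O(1)$ if the first transmitter uses Gaussian states, and to $\log N+O(1)$ if it uses coherent states.

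## I. Introduction

A capacity theorem settles whether the structure built into a coding scheme is all the structure that a channel can reward. In classical networks, closure under addition has been known to be valuable since Körner and Marton [2]. It is natural to ask whether quantum networks reward some further algebraic property, and whether that property suffices to reach capacity.

We address these questions for many-to-one interference channels, in which one receiver (Rx) is disturbed by all transmitters (Txs) and the other links are free of interference. In the classical case, Bresler, Parekh and Tse [3] used lattice alignment to find the Gaussian capacity region to within $(2K+5)\log K$ bits per user. Padakandla, Sahebi and Pradhan [4] developed coset code schemes for discrete channels.

Atif, Padakandla and Pradhan [1] brought nested coset codes to the 3-to-1 classical-quantum (CQ) channel, and Gouiaa and Padakandla [5] treated general 3-user CQ channels. These works give inner bounds. In them, Rx 1 decodes a sum of interfering codewords, and the resulting gain is already present when all the states commute. For two users, Fawzi et al. [6] studied CQ channels, and Guha, Savov and Wilde [7] studied bosonic channels with coherent states and asked whether other states do better. Squeezed states are known to help on the bosonic multiple-access channel [8].

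Our schemes use a different mechanism. Suppose the interference acts on the signal of Tx 1 through non-commuting unitaries. If the codebooks satisfy a bilinear orthogonality relation, then the unitaries that actually occur commute. Tx 1 can signal in their common eigenbasis, and Rx 1 has nothing to decode but its own message.

We develop this in two steps. The first (Thm. 1) is the exact capacity region of a qudit model, in which the algebra is easy to see. The second (Thm. 2) is our main result: a bosonic counterpart of the theorem of [3], for interferers with classical inputs. Its region has a feature that is absent classically. When the interferers occupy a signal level above the vacuum, Tx 1 can move to the mirror level below the vacuum, provided that level lies above the noise. The converse rests on a reflection property of the entropy of pure states under Gaussian noise (Lem. 3), and it allows entangled inputs. Sec. V treats passive networks and Gaussian encodings.

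Several ingredients come from earlier work.

- The orthogonality relation is that of CSS codes [9]. It also underlies the multiple-access protocols with entangled transmitters in [10].
- Our bosonic states are multi-scale versions of the grid states of Gottesman, Kitaev and Preskill [11]. Grid states have been used to sense both quadratures [12], to approach quantum capacity [13], and to pass quantum information through beam splitters [14].
- The allocation of signal levels follows [3].
- Tracking entropy as Gaussian noise is added is familiar from [15] and [16].

## II. Preliminaries and Problem Statement

Logarithms are to base 2, $x^+=\max\{x,0\}$, and $e(x)=e^{2\pi \mathrm i x}$. We write $H$ for Shannon and von Neumann entropy, and $h$ for differential entropy. Throughout, $K\ge2$, and the index $j\in\{2,\dots,K\}$ labels an interferer.

**Definition 1.** In a code of block-length $n$, the $K$ messages $M_1,\dots,M_K$ are independent and uniform. Tx 1 maps its message to an arbitrary state of $n$ input systems, and Tx $j$ maps its message to a classical word $X_j$. Each Rx measures its $n$ output systems, denoted $Y_1,\dots,Y_K$, with a POVM. The capacity region is the closure of the set of rate vectors attained with vanishing average error probability. Energy constraints are averaged over the block and the messages.

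For a prime $q$, let $\mathsf X|t\rangle=|t+1\rangle$ and $\mathsf Z|t\rangle=e(t/q)|t\rangle$ on $\mathbb C^q$, and let $W(u,v)=\mathsf X^u\mathsf Z^v$. On $n$ qudits we index the operators $W$ by $\mathbb F_q^2\otimes\mathbb F_q^n$. Two of them commute exactly when their indices are orthogonal under the symplectic form
$$\langle d\otimes x,\;d'\otimes x'\rangle=\det(d,d')\,(x\cdot x').$$

**Definition 2.** A *Weyl channel* is specified by nonzero directions $d_j\in\mathbb F_q^2$ and finite-dimensional CQ links $(\rho^{(j)}_x:x\in\mathbb F_q)$. If Tx 1 sends the qudit state $\rho$ and Tx $j$ sends $x_j$, then Rx 1 receives $W(s)\rho W(s)^\dagger$ with $s=\sum_jx_jd_j$, and Rx $j$ receives $\rho^{(j)}_{x_j}$. We assume that the uniform input attains the capacity $C_j$ of link $j$.

For a bosonic mode we write the annihilation operator as $a=\sqrt\pi(Q+\mathrm iP)$, so that $[Q,P]=\mathrm i/2\pi$. The displacement $D(\sqrt\pi(u+\mathrm iv))$ shifts $(Q,P)$ by $(u,v)$. The operator $e(yP)$ translates wave functions by $y$. Each vacuum quadrature has variance $1/4\pi$.

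For a random vector $S$, put $S*\rho=\mathbb E[D(S)\rho D(S)^\dagger]$, with $W$ in place of $D$ for qudits. Let $G_s$ be a circular complex Gaussian vector with variance $s$ per mode, independent of everything else. Let $\mathcal N_s(\rho)=G_s*\rho$, and let $\mathcal L_\eta$ be the pure-loss channel of transmissivity $\eta$.

A state of $n$ modes with $nx$ photons on average has entropy at most $n\,g(x)$, where $g(x)=(x+1)\log(x+1)-x\log x$. We use $g(1)=2$ and
$$\log(1+x)\le g(x)\le\log(1+x)+\log e.$$

**Definition 3.** In a *bosonic many-to-one channel*, Tx 1 sends a mode in state $\rho$, with mean photon number at most $E_1$. Tx $j$ sends $x_j\in\mathbb C$, with $\mathbb E|x_j|^2\le E_j$. Rx 1 receives
$$\mathcal L_\eta\circ\mathcal N_{s_0}\big(D(s)\rho D(s)^\dagger\big),\qquad s=\textstyle\sum_jx_j,$$
where $0<\eta\le1$ and $s_0\ge0$. Rx $j$ receives a thermal state of $t_j\ge 0$ photons displaced by $\gamma_jx_j$, where $\gamma_j\neq0$. The noise levels, referred to the input of Tx 1, are
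$$\nu=s_0+\frac{1-\eta}{\eta},\qquad \sigma_j=\frac{1+t_j}{|\gamma_j|^2}.$$

The cross gains are absorbed into the $x_j$, and all the $E_i$ are positive. The maps $\mathcal L_\eta\circ\mathcal N_{s_0}$ include every thermal attenuator of positive transmissivity and every phase-insensitive additive Gaussian noise channel.

### A. Illustration of the Central Idea

**Example 1.** Take $K=3$, $d_2=(1,0)$ and $d_3=(0,1)$. The interferers then apply $\mathsf X^{x_2}\mathsf Z^{x_3}$ to the qudit of Tx 1.

Let $q=2$, and let both direct links have capacity at most $\frac12$, as the qubit links of [1, Ex. 2] do. Rx 1 holds one qubit per channel use. If it decodes interference at a positive rate, it cannot also receive one bit from Tx 1.

Now let users 2 and 3 use linear codes $\mathcal C_2$ and $\mathcal C_3\subseteq\mathcal C_2^\perp$. The operators $\mathsf X^{x_2}\mathsf Z^{x_3}$ with $x_2\in \mathcal C_2$ and $x_3\in\mathcal C_3$ all commute. Tx 1 sends one of $2^n$ orthogonal common eigenvectors, which arrives unchanged. If both codes are good for their own links, all three users attain their interference-free capacities.

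The bosonic analogue is that integer shifts of $Q$ and $P$ commute. A state that is nearly invariant under these shifts has sharp values of both $Q$ and $P$ modulo 1. The interferers can then use the digits before the binary point, while Tx 1 uses the digits after it.

## III. Capacity Region under Weyl Interference

**Theorem 1.** The capacity region of a Weyl channel consists of the nonnegative rate vectors that satisfy
$$R_1\le\log q,\qquad R_j\le C_j,\qquad R_1+R_j+R_k\le2\log q$$
for all $j,k\ge2$, the last inequality being imposed whenever $\det(d_j,d_k)\ne0$.

The next proposition shows that closure under addition alone does not reach this region.

**Proposition 1.** In Example 1, with any prime $q$, let users 2 and 3 both have rate $R\in(0,\log q)$. Suppose their codebooks are either

(a) independent, with i.i.d. uniform letters, or

(b) cosets of one linear code with a uniformly random generator matrix.

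Then, with probability tending to one, every encoder of Tx 1 satisfies $I(M_1;Y_1)\le n(\log q-R)+O(\log n)$. This includes encoders designed for the realized codebooks.

The proof is in Sec. VII. When $R=C_2=C_3=\frac12\log q$, these ensembles leave user 1 at most half of the rate $\log q$ given by Thm. 1.

*Proof of Theorem 1.* We describe the encoders, then the decoders, and then prove the converse.

### A. Encoding Technique

**Lemma 1.** If $4\mid n$, there is a random chain of subspaces $V_0\subset V_1\subset\dots\subset V_n=\mathbb F_q^n$ with $\dim V_k=k$ and $V_k^\perp=V_{n-k}$, such that
$$\mathbb P(x\in V_k)\le q^{k-n+2}$$
for every $k$ and every nonzero $x$ whose first coordinate is zero.

The proof is in Sec. VI. Take a rate vector in the region with $R_j<C_j$ or $R_j=0$ for each $j$, and put $k_j=\lceil nR_j/\log q\rceil+1$. Let $\mathcal C_j$ be a subspace of $V_{k_j}$ of dimension $k_j-1$ whose words have first coordinate zero. Tx $j$ uses the coset $\mathcal C_j+b_j$, where $b_j$ is an independent uniform dither.

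Let $a$ be an interferer with the largest $k_j$. Let $b$ have the largest $k_j$ among the interferers with $\det(d_a,d_j)\neq0$. If there is no such interferer, take $k_b=0$ and any $d_b$ not parallel to $d_a$. Define
$$L=d_a\otimes V_{k_a}+d_b\otimes V_{n-k_a},\qquad L'=d_a\otimes V_{k_a}+d_b\otimes V_{\max\{k_b,\,n-k_a\}}.$$

The space $L$ has dimension $n$ and equals its own symplectic complement. The space $L'$ contains $L$. It also contains $\mathbb F_q^2\otimes V_{k_b}$, because $k_b\le k_a$. Hence it contains $d_j\otimes\mathcal C_j$ for every $j$. The total interference $S=\sum_jd_j\otimes X_j$ therefore lies in one known coset of $L'$.

Let $\varphi$ be a common eigenvector of the commuting operators $W(z)$, $z\in L$. Tx 1 labels its messages by the cosets of $L'$, and sends $W(z)\varphi$ for a representative $z$ of the chosen coset.

### B. Decoding Description and Error Analysis

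The eigenvalues of $W(z)\varphi$ under the operators indexed by $L$ determine $z$ modulo $L$. Rx 1 measures them, learns $z+S$ modulo $L$, and recovers $z$ modulo $L'$ without error. The number of messages is $q^{2n-\max\{n,k_a+k_b\}}$. The limiting rate is at least $R_1$, by the inequalities of the theorem.

Now consider an Rx $j$ with $0<R_j<C_j$, and fix $0<\delta<C_j-R_j$. Write $\rho_x$ for the output state of link $j$ on the word $x$. The quantum Stein lemma [17] gives tests $0\le T_x\le I$ such that, for independent uniform words $X,X'$,
$$\mathbb E\operatorname{tr}\rho_X(I-T_X)\to0,\qquad \mathbb E\operatorname{tr}\rho_XT_{X'}\le2^{-n(C_j-\delta)}.$$

Rx $j$ uses the square-root measurement built from the tests of its codewords. By the Hayashi–Nagaoka inequality [18], its error probability at the codeword $x$ is at most
$$2\operatorname{tr}\rho_x(I-T_x)+4\sum_{c\in\mathcal C_j\setminus\{0\}}\operatorname{tr}\rho_xT_{x+c}.$$
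The dither makes the transmitted word uniform and independent of $\mathcal C_j$. By Lem. 1, the expected error is at most $o(1)+4q^{k_j+2}2^{-n(C_j-\delta)}$, which tends to zero. Some realization of the chain and the dithers is therefore good for all receivers at once.

### C. Converse

The bounds on single rates follow from the Holevo bound. A uniformly random Weyl operator maps every state to $I/q^n$. Data processing for relative entropy therefore gives
$$n\log q-H(S*\rho)\le2n\log q-H(S)$$
for every input $\rho$. Hence $I(M_1;Y_1)\le2n\log q-H(S)$.

If $d_j$ and $d_k$ are linearly independent, then
$$H(S)\ge H(d_j\otimes X_j+d_k\otimes X_k)=H(X_j)+H(X_k).$$
By Fano's inequality, the right side is at least $n(R_j+R_k)-o(n)$. ∎

## IV. Capacity Region of the Bosonic Channel to within a Constant Gap

We call $\ell=\log s$ the *level* of a displacement of energy $s$, so the vacuum is at level 0. Put
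$$\lambda=\log\nu\in[-\infty,\infty),\qquad p=(\log E_1)^+,\qquad \mathcal I_j=[\log\sigma_j,\log E_j].$$
The interval $\mathcal I_j$ is empty if $E_j<\sigma_j$. It consists of the levels that Tx $j$ can reach and Rx $j$ can resolve.

**Definition 4.** A *profile* is a measurable function $r:\mathbb R\to[0,1]$ with $r(\ell)=1$ for $\ell<\lambda$. Put
$$T_1(r)=\int_0^p\min\{1,\;2-r(\ell)-r(-\ell)\}\,d\ell,\qquad T_j(r)=\int_{\mathcal I_j}r(\ell)\,d\ell .$$
Let $\mathcal R$ be the set of nonnegative vectors for which some profile satisfies $R_i\le T_i(r)$ for all $i=1,\dots,K$.

One should read $r(\ell)$ as the fraction of time for which level $\ell$ is occupied by interference or noise.

**Theorem 2.** There is a universal constant $c$ such that, for every bosonic many-to-one channel:

(i) If $(R_1,\dots,R_K)$ is achievable, then
$$\big((R_1-8K-10)^+,(R_2-4)^+,\dots,(R_K-4)^+\big)\in\mathcal R.$$

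(ii) If $(R_1,\dots,R_K)\in\mathcal R$, then
$$\big((R_1-cK\log K)^+,(R_2-16)^+,\dots,(R_K-16)^+\big)$$
is achievable, and Tx 1 needs only product states.

**Remark 1.** Cut the real line at $0$, $\pm\lambda$, $\pm p$ and $\pm$ the endpoints of the $\mathcal I_j$. By concavity, averaging $r$ over each bounded cell decreases none of the $T_i$. On the two unbounded cells we may take $r=1$. So it suffices to use step profiles with $O(K)$ jumps, and $\mathcal R$ is a compact polytope.

Optimizing separately over each pair $\pm\ell$ shows that the largest sum rate in $\mathcal R$ is
$$\sum_j|\mathcal I_j|+\Big|\Big\{\ell\in[0,p]:\ \ell\text{ or }-\ell\text{ lies in }[\lambda,\infty)\setminus\textstyle\bigcup_j\mathcal I_j\Big\}\Big|.\tag{1}$$

**Remark 2.** If $\nu\ge1$, then $T_1(r)=\int_0^p(1-r)$, and $\mathcal R$ is the classical level-allocation region of [3]. In general the mirror levels add up to $(\log\frac1\nu)^+$ bits for user 1. For instance, if $\nu\le1/E_1$ and all $\sigma_j\ge1$, then every user comes within the stated gap of its interference-free capacity simultaneously, whatever the energies of the interferers.

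*Proof of Theorem 2.* Subsections A–C prove (ii), and Subsection D proves (i).

### A. Encoding Technique

Fix a step profile $r$. The binary digit of weight $2^i$, for $i\in\mathbb Z$, corresponds to the levels $[2i,2i+2]$. Its mirror is the digit $-1-i$. Let $r_i$ be the average of $r$ over $[2i,2i+2]$ if $2i\ge\lambda$, and let $r_i=1$ otherwise.

For a time-sharing parameter $\theta$, uniform on $(0,1)$, define the set of *occupied* digits
$$\mathcal O=\{i\ge0:\theta<r_i\}\cup\{i<0:1-\theta<r_i\}.$$
Digit $i$ is occupied with probability $r_i$. It and its mirror are both occupied with probability $(r_i+r_{-1-i}-1)^+$.

Put $m=\lfloor p/2\rfloor-3$. If $m\le0$, then $T_1(r)<8$, and Tx 1 sends the vacuum. Otherwise we form a set $\mathcal F$ as follows. For each $0\le i<m$, put $i$ in $\mathcal F$ if it is unoccupied. If $i$ is occupied and $-1-i$ is not, put $-1-i$ in $\mathcal F$. Let $\mathcal F^*$ be the set of mirrors of the digits in $\mathcal F$.

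The set $\mathcal F$ is disjoint from both $\mathcal O$ and $\mathcal F^*$. Each $i\in\mathcal F$ satisfies $4^i\ge\nu$. Since $r$ has $O(K)$ jumps, $\mathcal F$ is a union of $O(K)$ runs of consecutive digits. By concavity,
$$\mathbb E_\theta\,2|\mathcal F|=2\sum_{0\le i<m}\min\{1,2-r_i-r_{-1-i}\}\ge T_1(r)-10.\tag{2}$$
Here at most 8 is lost because $p-2m<8$, and at most 2 is lost at the digit that straddles $\lambda$.

For a finite set $A\subset\mathbb Z$, let $\Gamma(A)=\{\sum_{i\in A}\epsilon_i2^i:\epsilon_i\in\{0,1\}\}$.

*Interferers.* Put $\alpha_j=\lceil\frac12\log\sigma_j\rceil$ and $\beta_j=\lfloor\frac12\log E_j\rfloor-2$, and let $\mathcal O_j=\mathcal O\cap[\alpha_j,\beta_j)$. Tx $j$ sends $\sqrt\pi(u_j+\mathrm iv_j)$, where $u_j,v_j$ are independent and uniform on $\Gamma(\mathcal O_j)$. Every symbol has energy at most $2\pi4^{\beta_j}\le E_j$, and
$$\mathbb E_\theta\,2|\mathcal O_j|\ge T_j(r)-8.\tag{3}$$

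*Tx 1.* Let $\phi(t)=\sqrt2\sin\pi t$ on $[0,1]$, and $\phi=0$ elsewhere. Define the wave function
$$\psi(t)=|\Gamma(\mathcal F^*)|^{-1/2}\sum_{y\in\Gamma(\mathcal F^*)}2^{m/2}\phi\big(2^m(t-y)\big).$$
All the points $y$ lie in $2^{-m}\mathbb Z$, so the terms of the sum are orthonormal. The support of $\psi$ lies in $[0,2^m]$, and $\|P\psi\|=2^{m-1}$.

Tx 1 sends $D(\sqrt\pi(u_1+\mathrm iv_1))\psi$, where $u_1,v_1$ are independent and uniform on $\Gamma(\mathcal F)$. Every such state has at most $\pi(4+\frac94)4^m\le E_1$ photons on average.

### B. Decoding Description

For each $\theta$, the inputs above define a CQ interference channel with finite input alphabets. Each user draws an i.i.d. codebook over its constellation, and each Rx treats the other users as noise. Averaged over the other codebooks, each Rx sees a memoryless CQ channel. By the Holevo–Schumacher–Westmoreland theorem [19], the single-letter Holevo informations of these channels are simultaneously achievable.

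Only finitely many configurations arise as $\theta$ varies. Time sharing therefore achieves the averages over $\theta$ of these informations. It remains to bound them from below.

### C. Rate Analysis

We use the following lemma, proved in Sec. VI.

**Lemma 2.** (a) For an integer random variable $J$, $\;H(J)\le\log3+2\,\mathbb E\log(1+|J|)$.

(b) Let $X$ be uniform on $\{0,\dots,M-1\}$, let $\Theta$ be independent of $X$, and let $A\ge1$. If $|1-\mathbb E\,e(k\Theta)|\le A|k|/M$ for all integers $k$, then
$$I(X;\,X/M+\Theta\bmod1)\ge\log M-2\log A-8.$$

*Rx $j$.* Heterodyne detection yields $u_j+N$ and $v_j+N'$, where $N,N'$ are independent Gaussians of variance $\sigma_j/2\pi$. Let $J$ be the integer nearest to $2^{-\alpha_j}N$. Then $\mathbb E|J|\le2^{1-\alpha_j}\mathbb E|N|<0.8$.

Since $u_j\in2^{\alpha_j}\mathbb Z$, Lem. 2(a) gives $H(u_j\mid u_j+N)\le H(J)<4$. The same holds for $v_j$. With (3), user $j$ attains at least $T_j(r)-16$.

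*Rx 1.* Fix a run $[\alpha,\beta)$ of $\mathcal F$ and put $M=2^{\beta-\alpha}$. Call a real random variable $V$ *small* if
$$|1-\mathbb E\,e(kV/2^\beta)|\le2\pi|k|/M\quad\text{for all }k\in\mathbb Z.$$
This holds whenever $V$ differs from a multiple of $2^\beta$ by a quantity whose mean absolute value is at most $2^\alpha$.

Suppose Rx 1 measures $Q$ and divides the outcome by $\sqrt\eta$. It obtains
$$2^\alpha X+u_1'+\sum_ju_j+N+Q_\psi .$$
Here $X$ is the integer formed by the digits of $u_1$ in the run, and $u_1'$ is the rest of $u_1$. The noise $N$ is centered Gaussian of variance at most $\nu/2\pi$, and $Q_\psi$ has the position distribution of $\psi$. All the terms are independent.

The $K+2$ terms after the first are small:

- The variables $u_1'$ and $u_j$ have no digits in $[\alpha,\beta)$.
- The noise satisfies $\mathbb E|N|\le\sqrt\nu\le2^\alpha$.
- The variable $Q_\psi$ lies in $\Gamma(\mathcal F^*)+[0,2^{-m}]$, and $\mathcal F^*$ misses $[\alpha,\beta)$. So $Q_\psi$ lies in $2^\beta\mathbb Z+[0,2^\alpha]$.

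If Rx 1 measures $P$ instead, the same expression holds with $v$ in place of $u$ and $P_\psi$ in place of $Q_\psi$. We claim that $P_\psi$ is also small. The set $\mathcal F^*$ contains the digits $[-\beta,-\alpha)$. Hence $\Gamma=\Gamma(\mathcal F^*)$ is a disjoint union of arithmetic progressions of length $M$ and step $2^{-\beta}\in2^{-m}\mathbb Z$. Therefore
$$\langle\psi|e(kP/2^\beta)|\psi\rangle=\frac{|\Gamma\cap(\Gamma+k2^{-\beta})|}{|\Gamma|}\in\Big[1-\frac{|k|}M,\;1\Big],$$
which proves the claim.

Characteristic functions satisfy $|1-\chi\chi'|\le|1-\chi|+|1-\chi'|$. So Lem. 2(b) applies with $A=2\pi(K+2)$, for each run and each quadrature. By the Holevo bound,
$$I(X;Y_1)\ge\beta-\alpha-O(\log K).$$

The variables $X$ for the different runs and quadratures are independent. The chain rule then shows that their joint Holevo information is at least the sum of the individual ones. Thus we never need to measure $Q$ and $P$ together, and
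$$I(u_1,v_1;Y_1)\ge2|\mathcal F|-O(K\log K).$$
With (2), this proves (ii).

### D. Converse

For an $n$-mode state $\rho$ of finite energy, put $f(\rho,s)=H(\mathcal N_s(\rho))$. The next two lemmas are proved in Sec. VI. The first is the source of the mirror levels.

**Lemma 3.** For $s>0$,
$$0\le f(\rho,s)-n\log(1+s)-H\big(\mathcal L_{1/(1+s)}(\rho)\big)\le2n.\tag{4}$$
If $\rho$ is pure, then
$$\big|f(\rho,s)-f(\rho,1/s)-n\log s\big|\le2n.\tag{5}$$

**Lemma 4.** (a) Let $S$ have a finite second moment, and let $0\le s<t$. The increment $f(S*\rho,t)-f(S*\rho,s)$ is nonnegative and is at most $f(\rho,t)-f(\rho,s)$. If $s>0$, it is also at most $h(S+G_t)-h(S+G_s)$.

(b) Suppose each of the $n$ output modes of a passive linear network contains a term $\sqrt w\,e$, where the $e$ are vacuum modes independent of the other inputs. Then applying $\mathcal N_{\kappa w}$ to the output raises its entropy by an amount in $[0,n\,g(\kappa)]$.

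We prove the following statement, which allows random interfering words.

**Proposition 2.** Let Tx 1 send a pure state $\psi_U$, and let $U,X_2,\dots,X_K$ be independent and satisfy the energy constraints. Then some profile $r$ satisfies
$$\tfrac1nI(U;Y_1)\le T_1(r)+8K+10,\qquad\tfrac1nI(X_j;Y_j)\le T_j(r)+4\quad\text{for all }j.$$

The proof is in Sec. VII. Given any code, decompose each state of Tx 1 into pure states, and let $U$ record the message and the component. Then $I(M_1;Y_1)\le I(U;Y_1)$ and $I(M_j;Y_j)\le I(X_j;Y_j)$. Part (i) follows from Prop. 2, Fano's inequality and the closedness of $\mathcal R$. ∎

## V. Passive Networks and Gaussian Encodings

We now let every transmitter send arbitrary states. Consider a passive network with input modes $a_i$, photon constraints $N_i$, and outputs
$$b_1=\sqrt\eta\,a_1+\sum_j\sqrt{\eta_j}\,a_j+\sqrt w\,e_1,\qquad b_j=\sqrt{\xi_j}\,a_j+\sqrt{1-\xi_j}\,e_j .$$
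Each $e_i$ is a vacuum mode independent of the inputs. The numbers $\eta,\eta_j,\xi_j$ and $w=1-\eta-\sum_j\eta_j$ are positive. Let $\kappa=\sum_j\eta_j/w$ be the ratio of crosstalk to loss.

If the interferers send coherent states, this is the channel of Defn. 3 with $s_0=t_j=0$ and
$$\nu=\frac{1-\eta}\eta,\qquad E_1=N_1,\qquad E_j=\frac{\eta_jN_j}\eta,\qquad\sigma_j=\frac{\eta_j}{\eta\,\xi_j}.$$

**Corollary 1.** With these parameters, Thm. 2 holds for the passive network with arbitrary states at all transmitters, provided the constants in (i) are replaced by $8K+10+g(\kappa)$ and $8$.

*Proof.* Only (i) needs proof. Heterodyne the codeword of each interferer and resend the outcome as a coherent state. This applies $\mathcal N_1$ to the codeword. It produces the channel of Defn. 3, with independent random words $X_j$ of energy at most $E_j+\eta_j/\eta$ per mode. Denote the new outputs by $Y_i'$.

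The output $Y_1'$ is $Y_1$ with added Gaussian noise of variance $\kappa w$. Lem. 4(b) gives $I(M_1;Y_1)\le I(M_1;Y_1')+n\,g(\kappa)$.

If $\xi_j\le\frac12$, the same argument gives $I(M_j;Y_j)\le I(X_j;Y_j')+2n$.

If $\xi_j>\frac12$, let $\bar\rho_j$ be the average input of Tx $j$. Then $I(M_j;Y_j)\le H(\bar\rho_j)\le H(\mathcal N_1(\bar\rho_j))$. The last quantity is $I(X_j;Y_j')$ for the link with $\xi_j$ replaced by 1, and this replacement divides $\sigma_j$ by at most 2.

Apply Prop. 2 with the modified parameters. The values of $\lambda$ and $p$ are unchanged, and each $\mathcal I_j$ grows by a set of measure at most 2. ∎

**Corollary 2.** Let $K=2$ and $N\ge4$, and take
$$\eta=1-\tfrac2N,\qquad\eta_2=\xi_2=\tfrac1N,\qquad N_1=N,\qquad N_2=N^2.$$
Up to an additive $O(1)$, uniformly in $N$, the largest achievable sum rate is:

- $2\log N$, without restrictions;
- $\frac32\log N$, if Tx 1 uses mixtures of multimode Gaussian states;
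- $\log N$, if Tx 1 uses mixtures of coherent states.

*Proof.* The network is realizable: split $a_2$ with transmissivity $\xi_2$, and couple the remainder to $a_1$. This is possible because $\eta_2/(1-\xi_2)\le1-\eta$.

We have $\kappa=1$, $\nu\le1$ and $p=\log N$. Up to $O(1)$, $\lambda=-\log N$ and $\mathcal I_2=[0,\log N]$. The first claim follows from (1) and Cor. 1.

For the restricted encoders, apply the reduction of Cor. 1 and decompose the states of Tx 1 into pure Gaussian, or coherent, states $\psi_U$. We use the notation of the proof of Prop. 2. Split the increment in (8) at $s=1$, and bound the two parts by (7). Adding (9) cancels the terms in $r_0$ up to $O(1)$, and gives
$$R_1+R_2\le\log N+\tfrac1n\mathbb E f(\psi_U,1)+O(1).$$

For coherent states, $f(\psi_U,1)=2n$.

A pure Gaussian state is a product of squeezed vacua, up to a passive unitary and a displacement [20]. Both operations commute with $\mathcal N_1$, and the squeezed vacua have no more photons in total than the state itself. A squeezed vacuum with $x$ photons contributes entropy
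$$g\big(\sqrt{9/4+2x}-\tfrac12\big)\le\tfrac12\log(1+x)+\log(2e).$$
By concavity, $\frac1n\mathbb Ef(\psi_U,1)\le\frac12\log N+O(1)$. This proves both upper bounds.

A single user attains $\log N-O(1)$ with coherent states. For the Gaussian case, let Tx 1 modulate $Q$ using squeezed states of $Q$-variance $\Theta(1/N)$, and let Tx 2 modulate only $P$. Homodyne detection then gives signal-to-noise ratios $\Theta(N^2)$ and $\Theta(N)$ on two real channels, for a sum rate of $\frac32\log N-O(1)$. ∎

The gap in Cor. 1 grows with $\kappa$. We do not obtain a constant gap for interferers that send arbitrary states when the crosstalk greatly exceeds the loss.

## VI. Proof of Lemmas

### A. Proof of Lemma 1

Choose $a,b\in\mathbb F_q$ with $a^2+b^2=-1$. The rows $(1,0,a,b)$ and $(0,1,-b,a)$ generate a self-dual code, and direct sums give one of length $n$. Take a complete chain of subspaces inside it, and extend the chain by orthogonal complements. Then apply a uniformly random linear map that preserves the dot product.

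The resulting chain satisfies $\mathbb P(x\in V_k)\le q^k/|\Omega_x|$, where $\Omega_x$ is the orbit of $x$ under such maps. It suffices to show that $|\Omega_x|\ge q^{n-2}$.

Let $q=2$. Since $x$ is neither zero nor the all-ones word, there are $2^{n-2}$ vectors $v$ with $v\cdot v=0$ and $v\cdot x=1$. For each of them, $y\mapsto y+(y\cdot v)v$ preserves the dot product and sends $x$ to $x+v$.

Let $q$ be odd. On the affine hyperplane $v\cdot x=1$, the function $v\cdot v$ is a nonzero polynomial of degree 2, because a subspace of dimension $n-1>n/2$ cannot be self-orthogonal. It is therefore nonzero at no fewer than $(1-2/q)q^{n-1}\ge q^{n-2}$ points. The reflections in these pairwise non-parallel vectors send $x$ to the distinct points $x-2v/(v\cdot v)$. ∎

### B. Proof of Lemma 2

The weights $\frac13(1+|k|)^{-2}$, $k\in\mathbb Z$, sum to less than 1. Gibbs' inequality gives (a).

For (b), reduce $\Theta$ to $[-\frac12,\frac12)$. Let $0<x\le\frac12$ and $L=\lceil1/x\rceil$. On the event $|\Theta|\ge x$,
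$$\Big|\frac1L\sum_{k=0}^{L-1}e(k\Theta)\Big|\le\frac1{L|\sin\pi\Theta|}\le\frac12 .$$
Consequently,
$$\tfrac12\mathbb P(|\Theta|\ge x)\le\frac1L\sum_{k=0}^{L-1}\big(1-\operatorname{Re}\mathbb E\,e(k\Theta)\big)\le\frac A{2Mx}.$$
Thus $\mathbb P(M|\Theta|\ge Ay)\le1/y$ for all $y>0$, and so $\mathbb E\big(\log(M|\Theta|/A)\big)^+\le\log e$.

Let $J=\lfloor M\Theta+\frac12\rfloor$. The observation and $J$ together determine $X$. Since $|J|\le2M|\Theta|$, we have $\mathbb E\log(1+|J|)\le\log(3eA)$. Part (a) now gives $H(J)\le2\log A+8$. ∎

### C. Proof of Lemma 4

In (a), the increment is the Holevo information of the ensemble obtained by displacing $\mathcal N_s(S*\rho)$ by $G_{t-s}$. It is therefore nonnegative.

This ensemble can be produced in two ways. One can apply the channel $S*(\cdot)$ to the displaced state $\mathcal N_s(\rho)$. One can also displace $\rho$ by the classical variable $G_{t-s}+G_s+S$. Data processing gives the two upper bounds.

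In (b), the entropy increase is the Holevo information between the added noise and the output. The noise can be produced by displacing the vacuum modes by $G_\kappa$. This ensemble of coherent states has Holevo information $n\,g(\kappa)$, and data processing applies. ∎

### D. Proof of Lemma 3

We use Holevo's entropy gain bound [21]: a pure-loss channel or quantum-limited amplifier $\Lambda$ of intensity gain $\tau>0$, acting on $n$ modes, satisfies
$$H(\Lambda(\rho))\ge H(\rho)+n\log\tau$$
for states of finite entropy.

Put $\eta=1/(1+s)$. The channel $\mathcal N_s$ is $\mathcal L_\eta$ followed by the quantum-limited amplifier of gain $1+s$. This gives the lower bound in (4).

For the upper bound, note that $\mathcal L_\eta\circ\mathcal N_s=\mathcal N_{1-\eta}\circ\mathcal L_\eta$. The entropy gain bound, and Lem. 4(b) with $\kappa=1$, give
$$f(\rho,s)+n\log\eta\le H\big(\mathcal N_{1-\eta}(\mathcal L_\eta(\rho))\big)\le H(\mathcal L_\eta(\rho))+2n .$$

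If $\rho$ is pure, the two outputs of a beam splitter with a vacuum port have equal entropies. Hence $H(\mathcal L_\eta(\rho))=H(\mathcal L_{1-\eta}(\rho))$. Since $1-\eta=1/(1+1/s)$, subtracting (4) at $1/s$ from (4) at $s$ gives (5). ∎

## VII. Proof of Propositions

### A. Proof of Proposition 1

By concavity of entropy, it suffices to show that every pure input $\psi$ has output entropy at least $nR-O(\log n)$. Since $H(\omega)\ge-\log\operatorname{tr}\omega^2$, we bound the purity of the output $\omega$.

Let $A$ and $B$ be the differences of two independent codewords of users 2 and 3, respectively. Put
$$\beta(t)=\mathbb E\,e(B\cdot t/q)=|\mathbb E\,e(X_3\cdot t/q)|^2.$$
Then
$$\operatorname{tr}\omega^2=\mathbb E|\langle\psi|\mathsf X^A\mathsf Z^B|\psi\rangle|^2\le\mathbb E\sum_{t,t'}|\psi(t+A)\psi(t')|\;|\psi(t)\psi(t'+A)|\;\beta(t-t').$$
Apply $xy\le(x^2+y^2)/2$ and use the symmetry between $t$ and $t'$. This gives
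$$\operatorname{tr}\omega^2\le\mathbb E\sum_{t,t'}|\psi(t)|^2|\psi(t')|^2\beta(t-t'-A)\le\max_t\mathbb E\,\beta(t-A),\tag{6}$$
which does not depend on $\psi$.

(a) Let each codebook have $M=\lceil2^{nR}\rceil$ words. By Hoeffding's inequality and a union bound, $\max_{t\ne0}\beta(t)\le n^2/M$ with high probability. Also, $\max_t\mathbb P(A=t)=\mathbb P(A=0)$, and this has mean at most $2/M$ over the codebook. By Markov's inequality, (6) is at most $(n^2+n)/M$ with high probability.

(b) Let $G$ be the $k\times n$ generator matrix of the code $\mathcal C$, with $k=\lceil nR/\log q\rceil\le n$. Now $\beta$ is the indicator of $\mathcal C^\perp$, so the right side of (6) equals $q^{-k}|\ker GG^{\mathsf T}|$.

A fixed nonzero vector lies in this kernel with probability at most $q^{-n}+q^{1-k}$. To see this, change basis so that the vector selects the first row of $G$. That row must then be orthogonal to the other $k-1$ rows. Hence $\mathbb E|\ker GG^{\mathsf T}|\le q+2$, and (6) is at most $nq^{-k}$ with high probability. ∎

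### B. Proof of Proposition 2

*Step 1: the interference profile.* Let $S=\sum_jX_j$. The function $h(S+G_s)$ is nondecreasing in $s$. The function $h(S+G_s)-n\log(\pi es)=I(S;S+G_s)$ is nonincreasing. So there is a measurable $r_0:\mathbb R\to[0,1]$ with
$$h(S+G_{2^b})-h(S+G_{2^a})=n\int_a^b(1-r_0)\qquad\text{for all }a<b.$$

Put $F(s)=\mathbb Ef(S*\psi_U,s)$ and $\Phi(s)=\mathbb Ef(\psi_U,s)$, where the expectations are over $U$. By Lem. 4(a), for $0\le s<t$,
$$F(t)-F(s)\le\Phi(t)-\Phi(s),\qquad F(t)-F(s)\le n\int_{\log s}^{\log t}(1-r_0),\tag{7}$$
the second bound requiring $s>0$.

*Step 2: reduction for Rx 1.* Let $\bar\psi=\mathbb E\,|\psi_U\rangle\langle\psi_U|$, and let $\chi(s)=f(S*\bar\psi,s)-F(s)$. This is a Holevo information, and it is nonincreasing in $s$ by data processing. Applying (4) with $s=(1-\eta)/\eta$ to the average state and to the individual states gives
$$I(U;Y_1)\le\chi(\nu)+2n.$$
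This inequality is trivial if $\eta=1$.

Put $E=2^p=\max\{E_1,1\}$. Data processing and the lower bound in (4) give
$$\chi(E)\le f(\bar\psi,E)-\Phi(E)\le n\,g(2E)-n\log(1+E)\le n\log(2e).$$
If $\nu\ge E$, it follows that $I(U;Y_1)\le5n$, and the bound for user 1 holds for every profile. Otherwise, since $f(S*\bar\psi,\nu)\le f(S*\bar\psi,E)$,
$$I(U;Y_1)\le F(E)-F(\nu)+n\log(8e).\tag{8}$$

If $\nu<1/E$, then (7) and (5) give
$$F(1/E)-F(\nu)\le\Phi(1/E)\le\Phi(E)-n\log E+2n\le n\log(12e),$$
where we used $\Phi(E)\le n\,g(2E)\le n\log(3eE)$. Thus, whenever $\nu<E$,
$$I(U;Y_1)\le F(E)-F(\max\{\nu,1/E\})+10n .$$

*Step 3: pairing the levels.* Cut $[0,p]$ at those of the points $|\lambda|$, $|\log\sigma_j|$ and $|\log E_j|$ that lie inside it. This yields at most $2K$ blocks $J$. Each of the intervals $J$ and $-J$ lies on one side of $\lambda$.

For such an interval $J'=[a,b]$, put $\Delta(J')=(F(2^b)-F(2^a))/n$ if $J'$ lies above $\lambda$, and $\Delta(J')=0$ otherwise. Step 2 gives
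$$\tfrac1nI(U;Y_1)\le\sum_J\big[\Delta(J)+\Delta(-J)\big]+10 .$$

Define a profile $r$ as follows. Below $\lambda$, let $r=1$. On each interval $\pm J$ above $\lambda$, let $r$ be the average of $r_0$ over that interval. Elsewhere, let $r=r_0$.

For a block $J=[a,b]$, the second bound in (7) gives
$$\Delta(J)+\Delta(-J)\le\int_J\big(2-r(\ell)-r(-\ell)\big)\,d\ell .$$
The first bound in (7), the monotonicity of $\Phi$, and (5) give
$$\Delta(J)+\Delta(-J)\le\tfrac1n\big[\Phi(2^b)-\Phi(2^{-b})\big]-\tfrac1n\big[\Phi(2^a)-\Phi(2^{-a})\big]\le|J|+4 .$$

The profile $r$ is constant on $J$ and on $-J$. Taking the smaller of the two bounds and summing over the blocks, we obtain
$$\tfrac1nI(U;Y_1)\le T_1(r)+8K+10.$$

*Step 4: the other receivers.* Let $A=X_j+G_{\sigma_j}$. Displacing $Y_j$ by $-\gamma_jA$ and forgetting $A$ leaves a thermal state of $2t_j+1$ photons per mode. Hence
$$I(X_j;Y_j\mid A)\le n\,g(2t_j+1)-n\,g(t_j)\le n\log(2e).$$

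Put $s=\max\{E_j,\sigma_j\}$, so that $\log(s/\sigma_j)=|\mathcal I_j|$ and $I(X_j;X_j+G_s)\le n$. Then
$$I(X_j;A)=I(X_j;X_j+G_s)+n|\mathcal I_j|-\big[h(X_j+G_s)-h(X_j+G_{\sigma_j})\big].$$
The bracket is the mutual information between $G_{s-\sigma_j}$ and its sum with $X_j+G_{\sigma_j}$. Adding the words of the other interferers can only decrease it. It is therefore at least $n\int_{\mathcal I_j}(1-r_0)$, and
$$\tfrac1nI(X_j;Y_j)\le\tfrac1n\big[I(X_j;A)+I(X_j;Y_j\mid A)\big]\le\int_{\mathcal I_j}r_0+4.\tag{9}$$

No endpoint of $\mathcal I_j$ is interior to an interval $\pm J$. Hence $\int_{\mathcal I_j}r_0\le T_j(r)$, which completes the proof. ∎
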